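\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Il}{I^{\alpha}_{-}}
\newcommand{\Dl}{{}_{c}D^{\alpha}_{-}}

\begin{document}

\title{\Large\bf A Simple Proof of the Existence of Minimizers\\
for Variational Problems with Caputo Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Tonelli-type theorem of Bourdin, Odzijewicz and
Torres for Lagrangians that depend on a Riemann--Liouville integral and a Caputo
derivative. Linearizing at a truncation of the weak limit makes Sobolev
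embeddings, $\Leb^p$ estimates for fractional integrals and Mazur's theorem
unnecessary. The same proof removes the regularity hypothesis.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26A33; 49J05; 49J45.

\noindent{\bf Keywords:} fractional calculus of variations; direct method; truncation.

\section{Introduction}

Variational problems with fractional derivatives go back to Riewe's work on
nonconservative mechanics \cite{Riewe}, and their optimality conditions are
surveyed in \cite{MT}. Building on \cite{Bourdin}, Bourdin, Odzijewicz and Torres
proved that a coercive fractional functional with a regular convex Lagrangian
attains its minimum on a weakly closed subset of $\W^{1,p}$
\cite[Theorem~3.3]{BOT}. They later treated general linear operators \cite{BOT2}.

To prove this theorem, one takes a weak limit $\bar u$ of a minimizing sequence
and shows that the value at $\bar u$ does not exceed the infimum. We know of three
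routes for the second step. In \cite{BOT,BOT2} the Lagrangian is linearized at
$\bar u$. The coefficients may be unbounded, and the four resulting terms are
handled with four integrability hypotheses, the $\Leb^p$ bound for fractional
integrals and the embedding of $\W^{1,p}$ into the continuous functions. The route
of convex analysis first obtains strong lower semicontinuity from an affine
minorant, an almost everywhere convergent subsequence and Fatou's lemma (see,
e.g., \cite[Lemma~3.7]{CV}). It then passes to the weak topology by Mazur's theorem
\cite[Corollary~3.9]{Brezis}. Finally, one can adapt the semicontinuity theorems
for integrands convex in the derivative only. Their elementary proofs use a lower
bound on the integrand, a compact embedding and Egorov's theorem
\cite[Section~8.2.2]{Evans}, \cite{RS}.

In this note we linearize at the arguments generated by $\bar u$ where they have
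norm at most $k$, and at the origin elsewhere. All coefficients are then bounded,
and the second step becomes the single formula \eqref{eq:main}. The price is a
final limit $k\to\infty$ in the domains of two integrals. In return, we need no
Sobolev embedding, no second subsequence, no separation of convex sets and no
integrability hypothesis on the partial derivatives. About fractional operators
we use only the application of Fubini's theorem which shows that they are well
defined.

The ingredients are classical. The minimizing sequence and the tangent inequality
are as in \cite{BOT}. Restricting to sets where the weak limit is bounded is a
standard device, and the argument in \cite[Section~8.2.2]{Evans} is the closest to
ours. Describing a convex integral functional through affine minorants, and
patching functions along measurable sets, belong to Rockafellar's duality theory
\cite{Rockafellar}. Our contribution is only their combination into a proof with
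fewer prerequisites; we claim no new semicontinuity theorem.

Section~\ref{sec:prelim} contains the notation and the one estimate we need. The
theorem is proved in Section~\ref{ssec:tonelli}, and its regularity hypothesis is
removed in Section~\ref{ssec:noreg}. Section~\ref{sec:example} treats a Lagrangian
that is not regular.

\section{Preliminaries}
\label{sec:prelim}

Fix real numbers $a<b$, an integer $d\ge1$, an order $0<\alpha<1$ and an exponent
$1<p<\infty$, and put $p'=p/(p-1)$. Euclidean norms are written $\|\cdot\|$. We
write $\Leb^r$ for the Lebesgue spaces of scalar or vector functions on $(a,b)$,
and $\W^{1,p}$ for $\W^{1,p}(a,b;\R^d)$. As in all the proofs mentioned above, we
use the fact that every bounded sequence in $\W^{1,p}$ has a weakly convergent
subsequence \cite[Theorem~3.18 and Proposition~8.1]{Brezis}.

The left Riemann--Liouville integral of order $\beta>0$ and the left Caputo
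derivative of order $\alpha$ are
\[
I^\beta_-[f](t):=\frac1{\Gamma(\beta)}\int_a^t(t-y)^{\beta-1}f(y)\,dy,
\qquad \Dl[u]:=I^{1-\alpha}_-[\dot u].
\]
We gather the arguments of the Lagrangian into one $(\R^d)^4$-valued function,
\[
T[u]:=\bigl(u,\Il[u],\dot u,\Dl[u]\bigr).
\]
The following estimate is standard.

\begin{proposition}
\label{prop:T}
The linear map $T:\W^{1,p}\to\Leb^1$ is well defined and bounded.
\end{proposition}

\begin{proof}
For $f\in\Leb^1$ and $\beta>0$, Fubini's theorem gives
\[
\int_a^b\!\!\int_a^t(t-y)^{\beta-1}\|f(y)\|\,dy\,dt
=\int_a^b\frac{(b-y)^\beta}{\beta}\,\|f(y)\|\,dy
\le\frac{(b-a)^\beta}{\beta}\,\|f\|_{\Leb^1}.
\]
Thus $I^\beta_-$ is well defined and bounded on $\Leb^1$. Since $(a,b)$ has finite
length, the maps $u\mapsto u$ and $u\mapsto\dot u$ are bounded from $\W^{1,p}$ to
$\Leb^1$, and the claim follows.
\end{proof}

\section{Main Results}

Let $\E$ be a nonempty weakly closed subset of $\W^{1,p}$, not necessarily convex,
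and let $L:(\R^d)^4\times[a,b]\to\R$ be of class $\mathscr C^1$. We write
$\nabla L=(\partial_1L,\dots,\partial_4L)$ for the gradient of $L(x,t)$ in
$x=(x_1,\dots,x_4)$. The problem is to minimize over $\E$ the functional
\[
\LL(u):=\int_a^bL\bigl(u,\Il[u],\dot u,\Dl[u],t\bigr)\,dt=\int_a^bL(T[u],t)\,dt .
\]

\subsection{The Tonelli-type Theorem}
\label{ssec:tonelli}

The two definitions and the theorem below are those of \cite{BOT}.

\begin{definition}
The Lagrangian $L$ is \emph{regular} if, for every $u\in\W^{1,p}$, the functions
$L(T[u],t)$ and $\partial_1L(T[u],t)$ lie in $\Leb^1$, and
$\partial_iL(T[u],t)$ lies in $\Leb^{p'}$ for $i=2,3,4$.
\end{definition}

\begin{definition}
The functional $\LL$ is \emph{coercive} on $\E$ if $\LL(u)\to+\infty$ as
$\|u\|_{\W^{1,p}}\to\infty$ with $u\in\E$.
\end{definition}

\begin{theorem}[Bourdin--Odzijewicz--Torres]
\label{thm:main}
Suppose that
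\begin{itemize}
\item $L$ is regular;
\item $\LL$ is coercive on $\E$;
\item $x\mapsto L(x,t)$ is convex for each $t\in[a,b]$.
\end{itemize}
Then $\LL$ attains its minimum on $\E$.
\end{theorem}

\begin{proof}
Choose $u_n\in\E$ with $\LL(u_n)\to\inf_\E\LL<+\infty$. By coercivity $(u_n)$ is
bounded, so we may assume that it converges weakly to some $\bar u$, which lies in
$\E$. Put $z:=T[\bar u]$. For each integer $k\ge1$, let $z_k:=z$ where
$\|z\|\le k$ and $z_k:=0$ elsewhere, and define
\[
A_k(u):=\int_a^b\Bigl(L(z_k,t)+\nabla L(z_k,t)\cdot\bigl(T[u]-z_k\bigr)\Bigr)\,dt .
\]
A convex function lies above its tangent planes, so $\LL\ge A_k$. The point
$(z_k(t),t)$ stays in a compact set, so $L(z_k,t)$ and $\nabla L(z_k,t)$ are
bounded. By Proposition~\ref{prop:T}, $A_k$ is therefore a constant plus a bounded
linear form on $\W^{1,p}$, and the definition of weak convergence gives
\begin{equation}
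\label{eq:main}
\begin{split}
\inf_\E\LL&\ge\lim_{n\to\infty}A_k(u_n)=A_k(\bar u)\\
&=\int_{\{\|z\|\le k\}}L(z,t)\,dt
+\int_{\{\|z\|>k\}}\bigl(L(0,t)+\nabla L(0,t)\cdot z\bigr)\,dt .
\end{split}
\end{equation}
Both integrands belong to $\Leb^1$ and do not depend on $k$. As $k\to\infty$, the
first integral thus tends to $\LL(\bar u)$ and the second to $0$. Hence
$\inf_\E\LL\ge\LL(\bar u)$.
\end{proof}

\subsection{Existence without Regularity}
\label{ssec:noreg}

Of the five regularity conditions we used only $L(T[u],t)\in\Leb^1$. This one can
be dropped too, if $\LL$ is allowed to take the value $+\infty$.

\begin{theorem}
\label{thm:noreg}
Let $x\mapsto L(x,t)$ be convex for each $t\in[a,b]$. Then $\LL$ is well defined
on $\W^{1,p}$, with values in $\R\cup\{+\infty\}$. If $\LL$ is coercive on $\E$
and finite at some point of $\E$, then it attains a finite minimum on $\E$.
\end{theorem}

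\begin{proof}
The function $h_u:=L(0,t)+\nabla L(0,t)\cdot T[u]$ is integrable by
Proposition~\ref{prop:T}, and $L(T[u],t)\ge h_u$ by convexity. This proves the
first assertion. For the second, the derivation of \eqref{eq:main} is unchanged.
Its right-hand side equals
\[
\int_a^bh_{\bar u}\,dt+\int_{\{\|z\|\le k\}}\bigl(L(z,t)-h_{\bar u}\bigr)\,dt ,
\]
which tends to $\LL(\bar u)$ by monotone convergence. Hence
$-\infty<\LL(\bar u)\le\inf_\E\LL<+\infty$.
\end{proof}

Both proofs work for any bounded linear map $T:\W^{1,p}\to\Leb^1$. In particular,
the choice $T[u]=(u,K[u],\dot u,K[\dot u])$, with $K:\Leb^p\to\Leb^q$ linear and
bounded and $1<q<\infty$, gives \cite[Theorem~1]{BOT2}.

\section{An Illustrative Example}
\label{sec:example}

Take $p=2$, $u_0\in\R^d$ and $\E=\{u\in\W^{1,2}:u(a)=u_0\}$. This set is weakly
closed, because $(b-a)u(a)=\int_a^b\bigl(u-(b-t)\dot u\bigr)\,dt$. We exponentiate
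the quadratic Lagrangian of \cite[Section~4]{BOT}:
\[
\LL(u)=\int_a^b\exp\Bigl(\|u\|^2+\|\Il[u]\|^2+\|\dot u\|^2+\|\Dl[u]\|^2\Bigr)\,dt .
\]
Here $L(x,t)=e^{\|x\|^2}$ is smooth and convex. The inequality
$L\ge\|x_1\|^2+\|x_3\|^2$ gives coercivity, and $\LL$ is finite at the constant
function $u_0$. By Theorem~\ref{thm:noreg}, $\LL$ has a minimizer on $\E$.

However, $L$ is not regular for any exponent $p$. Indeed, if $u\in\W^{1,p}$ is
chosen with $\|\dot u(t)\|=(t-a)^{-1/(2p)}$, then
$L(T[u],t)\ge\exp\bigl((t-a)^{-1/p}\bigr)$, which is not integrable.

\end{document}
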